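\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{P}}
\DeclareMathOperator{\sos}{sos}

\title{A Computational Barrier to Optimal Byzantine Robust Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Yu and Wan conjectured that no efficient method for Byzantine robust federated learning is optimal in both the dimension $d$ and the fraction $\epsilon$ of attacked clients. We prove this conjecture under the hypothesis that a spike in a Wigner matrix cannot be recovered efficiently below the spectral threshold. With $n$ samples per client and $d/\epsilon^2$ clients, every polynomial time protocol misses the minimax rate by a factor of order $(\epsilon n)^{-1/6}$, even for Gaussian data and a quadratic loss. With heterogeneous clients, a polynomial gap persists for all $n$. We also give an unconditional low-degree lower bound and an algorithm. For sub-Gaussian gradients and fixed $\epsilon$, they place the boundary between the hard and easy regimes at $mn^2\approx d^2$, in which $m$ is the number of clients.
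\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model using data that stay on $m$ clients \cite{mcmahan}. The server cannot inspect these data, so it must tolerate a fraction $\epsilon$ of Byzantine clients, whose messages are arbitrary. Suppose that each client has $n$ samples, let $N=mn$, and assume that gradients are sub-exponential. Up to logarithmic factors, the best possible error is then
\begin{equation}
\frac{\epsilon}{\sqrt n}+\sqrt{\frac dN}. \label{eq:minimax}
\end{equation}

No efficient method is known to reach \eqref{eq:minimax} in general. The trimmed mean \cite{yin} and the Huber loss aggregator of Zhao, Yu and Wan \cite{zhao} are linear in $\epsilon$, but multiply $\epsilon$ by a power of $d$. Spectral filters avoid this factor, but replace $\epsilon$ by $\sqrt\epsilon$ \cite{zhu}. The authors of \cite{zhao} list five desirable properties of an aggregator and conjecture that they are incompatible. The conflict that they point to is among three of them: fast computation, optimality in $\epsilon$, and optimality in $d$. Their evidence is the work of Hopkins and Li \cite{hl}. That work relies on small-set expansion hypotheses, and it does not give a lower bound for estimation from sub-exponential data.

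In this paper, we prove the conjecture by a reduction from the spiked Wigner model. In this model, one observes a hidden rank one matrix plus Gaussian noise. The top eigenvector is informative when the signal strength $\lambda$ exceeds $1$, and it is widely believed that no efficient method is informative when $\lambda<1$. We show that an efficient FL protocol with error \eqref{eq:minimax} would cross this threshold.

The main idea is to look at the edge of the spectrum. When $\lambda$ is slightly below $1$, each single eigenvector is useless. However, the top $\rho$ fraction of the eigenvectors together carry a fraction of order $\rho^{1/3}$ of the squared norm of the hidden vector, far more than $\rho$. We choose a basis of their span whose rows behave like Gaussian samples with a few outliers. The outliers are the large entries of the hidden vector, and an accurate robust mean reveals them. A sharp threshold in one problem thus becomes a polynomial gap in the other.

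We prove the following results.
\begin{itemize}
\item A conditional lower bound of order $\sqrt{\epsilon/n}\,(d/N)^{1/6}$ for all polynomial time protocols, which implies the conjecture of \cite{zhao}.
\item An extension to heterogeneous clients, in which the gap does not shrink with $n$.
\item An unconditional lower bound of order $\sqrt{\epsilon/n}$ for low-degree tests when $mn^2\ll\epsilon^4d^2$.
\item An efficient aggregator with nearly optimal error for sub-Gaussian gradients when $mn^2\gg d^2/\epsilon^2$ and $n\geq 2/\epsilon$.
\end{itemize}

Section~\ref{sec:method} states the problem and the reduction. Sections~\ref{sec:iid} and \ref{sec:noniid} treat i.i.d and heterogeneous clients. Section~\ref{sec:implement} describes the aggregator, and Section~\ref{sec:compare} discusses earlier work. The proofs of the theorems are in the appendix.

\section{The Proposed Reduction}\label{sec:method}
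Our lower bounds use the loss $f(w,z)=\frac12\norm{w-z}^2$, with $w$ in the unit ball of $\R^d$. Benign samples are i.i.d from $\mathcal N(\mu,\Sigma)$, in which $\norm\mu\le1$ and $\Sigma\preceq I$ are unknown. The risk is smooth and strongly convex, its minimizer is $w^*=\mu$, and the gradient noise is sub-exponential with parameter $1$. Hence the assumptions of \cite{zhao} hold.

Let $\delta_0>0$ be a small absolute constant. We call a protocol \emph{$\Delta$-accurate} if its output satisfies $\norm{\hat w-w^*}\le\Delta$ with probability at least $1-\delta_0$, for all such $(\mu,\Sigma)$ and all attacks on at most $\epsilon m$ clients. The protocol may know $\epsilon$ and may communicate freely. Its running time is the total time of the server and the clients. We only need a weak attack: Byzantine clients follow the protocol on poisoned data, which are chosen without seeing the benign data.

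Now we describe the source of hardness. For $p\in(0,1/2)$, let $x\in\R^N$ have i.i.d entries
\begin{equation}
x_j=\begin{cases}1/\omega&\text{with probability }p,\\-\omega&\text{with probability }1-p,\end{cases}
\qquad \omega=\sqrt{\frac p{1-p}}.
\end{equation}
These entries have mean $0$ and variance $1$. Write $\bar x=x/\norm x$. The spiked Wigner matrix is
\begin{equation}
Y=\frac\lambda Nxx^T+W, \label{eq:wigner}
\end{equation}
in which $W$ is symmetric, with independent $\mathcal N(0,1/N)$ entries above the diagonal and $\mathcal N(0,2/N)$ entries on it. An algorithm \emph{attains overlap $\gamma$} if, given $Y$, it returns a unit vector $y$ with $|\langle y,\bar x\rangle|\ge\gamma$.

\begin{ass}[Spectral threshold]\label{ass:hard}
For every randomized polynomial time algorithm, the probability of attaining overlap $\gamma$ tends to zero as $N\to\infty$, provided that

(a) (Fixed parameters) $p$, $\gamma$ and $1-\lambda$ are positive constants;

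(b) (Slowly varying parameters) $p$, $\gamma$ and $1-\lambda$ are at least $(\ln N)^{-k}$ for some constant $k$.
\end{ass}
Version (a) is the usual conjecture for this model \cite{lkz,lm}, and it is supported by low-degree lower bounds \cite{kwb,sw}. Version (b) is stronger. We need it only because \cite{zhao} ignores powers of $\ln N$ in error rates.

The reduction is shown in Algorithm~\ref{alg:red}. A \emph{frame} is a matrix with orthonormal columns. $\mathcal W_d(\nu)$ denotes the law of $G^TG$ for a $\nu\times d$ standard Gaussian matrix $G$.

\begin{algorithm}[h]
\caption{Spike recovery from a robust FL protocol}\label{alg:red}
\textbf{Input:} $Y\in\R^{N\times N}$, and a protocol for $m$ clients with $n$ samples each in $\R^d$, $N=mn$\\
\textbf{Output:} A unit vector $y\in\R^N$
\begin{algorithmic}[1]
\STATE Let $O_1$ be a uniformly random orthonormal basis of the span of the top $d$ eigenvectors of $Y$.
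\STATE Let $O_2$ be a uniformly random $N\times d$ frame orthogonal to $O_1$.
\STATE Draw $\zeta$ uniformly from $[1/8,1/4]$, and set $O=\zeta O_1+\sqrt{1-\zeta^2}\,O_2$.
\STATE Draw $S\sim\mathcal W_d(N-1)$ and a uniformly random orthogonal matrix $Q$. Set $R=S^{1/2}Q$ and $Z=OR$.
\STATE Give each client $n$ consecutive rows of $Z/2$. Run the protocol, and let $\hat\mu$ be twice its output.
\RETURN the unit vector in the direction of $-OR^{-T}\hat\mu$
\end{algorithmic}
\end{algorithm}

The roles of these steps are as follows. Step 1 finds a small subspace that is unusually close to $x$. Step 4 chooses a basis of this subspace with an uninformative second moment matrix. The variance added by the outliers is then offset by a smaller benign variance, which is allowed since $\Sigma$ is unknown. Finally, the protocol is only guaranteed to work on exactly Gaussian benign data. Step 3 randomizes the angle between $x$ and the subspace, so that this guarantee can be transferred to $Z$.

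\textbf{Notations.} $C$ and $c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. $\norm\cdot$ is the $\ell_2$ norm or the operator norm. We write $\rho=d/N$ and assume $\epsilon<1/2$. As is customary for reductions between Gaussian models, we count operations on real numbers and treat Gaussian sampling and eigendecomposition as exact.

\section{Theoretical Analysis for I.I.D Case}\label{sec:iid}
\subsection{All Polynomial Time Protocols}
Our main theorem is unconditional. It states that Algorithm~\ref{alg:red} works.

\begin{thm}\label{thm:main}
There are absolute constants $c_0,\rho_0,\delta_0>0$ such that the following holds for all large $N$. Suppose that
\begin{equation}
N^{-1/10}\le\rho\le\rho_0,\qquad p=\frac{\epsilon}{2n}\ge N^{-1/10},\qquad 1-\rho^{1/3}\le\lambda\le1,
\end{equation}
and that the protocol is $\Delta$-accurate with
\begin{equation}
\Delta\le c_0\sqrt{\frac\epsilon n}\left(\frac dN\right)^{1/6}. \label{eq:main}
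\end{equation}
Then Algorithm~\ref{alg:red} attains overlap $\rho^{1/6}/200$ in model \eqref{eq:wigner} with probability at least $2/3$.
\end{thm}

\begin{cor}\label{cor:conj}
(1) Under Assumption~\ref{ass:hard}(a), fix $n$ and a sufficiently small $\epsilon$, and let $m=\lceil d/\epsilon^2\rceil$. Then for large $d$, no polynomial time protocol is $\Delta$-accurate with
\begin{equation}
\Delta=c\,(\epsilon n)^{-1/6}\frac\epsilon{\sqrt n}. \label{eq:gap}
\end{equation}
(2) Under Assumption~\ref{ass:hard}(b), for any constants $K$ and $k$, no polynomial time protocol is $\Delta$-accurate for all $(m,n,d,\epsilon)$ with $\Delta=K(\epsilon/\sqrt n+\sqrt{d/N})\ln^kN$.
\end{cor}
\begin{proof}
With $m=\lceil d/\epsilon^2\rceil$ we have $\epsilon^2/(2n)\le\rho\le\epsilon^2/n$, so \eqref{eq:gap} implies \eqref{eq:main}. Theorem~\ref{thm:main} with $\lambda=1-(\epsilon^2/(2n))^{1/3}$ gives (1). For (2), assume $k\ge1$ and use the same parameters with $n=1$ and $\epsilon=(\ln d)^{-7k}$. Then $\Delta\le2K\epsilon\ln^kN=o(\epsilon^{5/6})$, so \eqref{eq:main} holds again.
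\end{proof}

Part (2) implies the conjecture of \cite{zhao}. It shows that three of the five properties already conflict, even if linear time is relaxed to polynomial time.

The obstacle is purely computational. In the setting of part (1), the Tukey median of the client means has error $O(\epsilon/\sqrt n)$ \cite{cgr}. For $n=1$, the optimal error is therefore of order $\epsilon$, while efficient methods have error at least of order $\epsilon^{5/6}$.

\subsection{Large Local Sample Sizes}
The gap in \eqref{eq:gap} closes at $n\approx1/\epsilon$. The next theorem gives evidence that the problem stays hard for much larger $n$. It concerns tests that are low-degree polynomials of all raw samples, a standard proxy for efficient algorithms \cite{kwb}. Let $\mathbb Q$ be the law under which all samples are i.i.d $\mathcal N(0,I)$, so that $w^*=0$.

\begin{thm}\label{thm:lowdeg}
There is a mixture $\mathbb P$ of attacked instances, with $\norm{w^*}=c\sqrt{\epsilon/n}$ and each client Byzantine independently with probability $\epsilon/2$, such that the following holds. If $D=o(\epsilon^2d/(n\sqrt m))$, then uniformly over polynomials $h$ of degree at most $D$ in the samples,
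\begin{equation}
|\E_{\mathbb P}h-\E_{\mathbb Q}h|=o\left(\sqrt{\operatorname{Var}_{\mathbb Q}h}\right).
\end{equation}
\end{thm}

If $\epsilon m\to\infty$, a protocol with error below $(c/2)\sqrt{\epsilon/n}$ distinguishes $\mathbb P$ from $\mathbb Q$. Hence the $\sqrt{\epsilon/n}$ error of spectral filters is optimal in the low-degree sense when $mn^2\ll\epsilon^4d^2$. Beyond this boundary, up to powers of $\epsilon$ and $\ln d$, the barrier disappears.

\begin{thm}\label{thm:upper}
Fix $w$, and suppose that the centered gradient $\xi$ of a benign sample satisfies $\E e^{\langle u,\xi\rangle}\le e^{\sigma^2\norm u^2/2}$ for all $u$. Let $\epsilon\le c$, $N\le e^d$, $n\ge2/\epsilon$ and
\begin{equation}
m\ge\frac{\ln(2d)}{\epsilon^2}\left(d+\frac{d^2}{n^2}\right).
\end{equation}
Then with probability at least $0.9$, the polynomial time aggregator of Section~\ref{sec:implement} estimates the mean gradient with error $O(\sigma\epsilon\sqrt{\ln(1/\epsilon)/n})$.
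\end{thm}

\section{Theoretical Analysis for Non-I.I.D Case}\label{sec:noniid}
The heterogeneous model of \cite{zhao} gives each client a random mean. Consider its Gaussian instance: client $i$ draws $\mu_i\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\preceq I$, and then draws $n$ samples from $\mathcal N(\mu_i,\sigma^2I)$.

\begin{cor}
Under Assumption~\ref{ass:hard}(a), fix a sufficiently small $\epsilon$, let $m=\lceil d/\epsilon^2\rceil$, and let $n$ be at most polynomial in $d$. Then for large $d$, no polynomial time protocol is $c\epsilon^{5/6}$-accurate in this model.
\end{cor}
\begin{proof}
Given an i.i.d instance with one sample per client, use that sample as $\mu_i$ and generate the $n$ local samples. The claim follows from Corollary~\ref{cor:conj}(1) with $n=1$.
\end{proof}
For $n\ge\sigma^2$, the Tukey median of the client means has error $O(\epsilon)$. More local data therefore do not close the gap.

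\section{Implementation}\label{sec:implement}
This section describes the aggregator of Theorem~\ref{thm:upper}, which knows $\epsilon$ and $\sigma$. Rescale so that $\sigma=1$. Client $i$ groups its gradients into $k=\lfloor n/2\rfloor$ pairs. Let $y_{ia}$ be the difference within pair $a$, divided by $\sqrt2$. The client sends its mean gradient $X_i$ and the matrix $S_i=\frac1k\sum_ay_{ia}y_{ia}^T$.

For a quartic polynomial $P(v)$, let $\sos(P)$ be the maximum of $\tilde\E P$ over all degree four pseudo-expectations on the unit sphere. These are the linear functionals on polynomials of degree at most four with $\tilde\E1=1$, $\tilde\E h^2\ge0$ and $\tilde\E[h(\norm v^2-1)]=0$ for all quadratic $h$. The quantity $\sos(P)$ is convex in $P$, bounds $P$ on the sphere, and is computed by semidefinite programming.

The server starts from $S=0$ and repeats the following update $\lceil\log_2(1/\epsilon)\rceil$ times:
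\begin{equation}
a\leftarrow\underset{a\in[0,1]^m,\ \sum_ia_i\ge(1-\epsilon)m}{\arg\min}\ \sos\Big(\frac1m\sum_ia_i\big(v^T(S_i-S)v\big)^2\Big),\qquad
S\leftarrow S+\frac1m\sum_ia_i(S_i-S). \label{eq:update}
\end{equation}
It then forms the points $(I+S)^{-1/2}(\sqrt nX_i+g_i)$ with fresh $g_i\sim\mathcal N(0,I)$. It applies the standard filter for identity covariance \cite{dk} to them, and multiplies the result by $(I+S)^{1/2}/\sqrt n$.

\section{Comparison with Related Work}\label{sec:compare}
Table~\ref{tab} lists the closest lower bounds for robust mean estimation.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
\hline
Work&Algorithms covered&Hypothesis&Benign data\\\hline
\cite{dks}&statistical query&none&Gaussian, known covariance\\
\cite{dkkpp}&statistical query&none&Gaussian or sub-Gaussian\\
\cite{hl}&polynomial time&unique small-set expansion&resilient\\
\cite{bb}&polynomial time&planted clique with leakage&Gaussian, sparse mean\\
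Theorem~\ref{thm:main}&polynomial time&spectral threshold&Gaussian, batches\\
Theorem~\ref{thm:lowdeg}&low-degree&none&Gaussian, batches\\\hline
\end{tabular}
\caption{Computational lower bounds for robust mean estimation.}\label{tab}
\end{table}

The gap in \cite{dks} is a factor $\sqrt{\ln(1/\epsilon)}$, which the conjecture ignores. The gaps in \cite{dkkpp} are polynomial in $1/\epsilon$, and already support the conjecture for $n=1$ within a restricted class of algorithms. Theorem~\ref{thm:lowdeg} uses the moment matching method of these two papers, with a construction adapted to batches. The hard distributions in \cite{hl} are not shown to be sub-exponential. The bound in \cite{bb} concerns the number of samples needed for a sparse mean, and does not conflict with \eqref{eq:minimax}.

The link between an unknown covariance and a vector planted in a random subspace is known \cite{ddw,mw}. Bandeira, Kunisky and Wein \cite{bkw} obtain such a subspace by assuming that a strong \emph{negative} spike in a Wishart matrix is hard to detect. Brennan and Bresler \cite{bb} create weak negative spikes by inverting Wishart matrices. The spectral measure used in Lemma~\ref{lem:edge} is classical. To our knowledge, the new steps are to use its edge to get a planted subspace from a \emph{positive} subcritical spike, and to transfer Gaussian guarantees to that subspace.

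On the algorithmic side, \cite{ably} obtains error $\sqrt{\epsilon/n}$ from batches under bounded covariance. Calibrating a filter with a separate estimate of the covariance is familiar from discrete untrusted batches \cite{jo}. Our use of Talagrand's comparison theorem for pseudo-expectations is taken from \cite{dhpt}.

\section{Conclusion}
Under the spectral threshold hypothesis, no efficient Byzantine robust protocol is optimal in both $\epsilon$ and $d$. This is an average-case hypothesis, and we do not derive the conjecture from $\mathrm P\ne\mathrm{NP}$. Our reduction also stops at $\epsilon^{5/6}$ for $n=1$. The full $\sqrt{\epsilon/n}$ barrier is proved only for low-degree tests, and Theorem~\ref{thm:upper} needs sub-Gaussian rather than sub-exponential gradients. We leave these three restrictions open.

\appendix
\section{Proof of Theorem \ref{thm:main}}
Since $\E x_j^4\le1/p\le N^{1/10}$, Chebyshev's inequality shows that with probability $1-o(1)$,
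\begin{equation}
\left|\frac{\norm x^2}N-1\right|\le N^{-2/5},\qquad |\{j:x_j>0\}|\le2pN=\epsilon m. \label{eq:typical}
\end{equation}
Fix such an $x$. Let $\mathcal O_x$ be the group of orthogonal $N\times N$ matrices that fix $x$. We use three lemmas.

\begin{lem}\label{lem:edge}
With probability $1-o(1)$, $\norm{O_1^T\bar x}\ge\rho^{1/6}/10$.
\end{lem}

\begin{lem}\label{lem:basis}
Let $u\in\R^N$ be a unit vector, and let $V$ be a uniformly random $N\times(d-1)$ frame orthogonal to $u$. Let $R$ be as in Algorithm~\ref{alg:red}, independent of $V$. Then $[u,V]R$ has the same law as $[ru,G]Q$. Here $r\sim\chi_{N-d}$, $G$ is an $N\times(d-1)$ standard Gaussian matrix, $Q$ is uniformly random orthogonal, and these three are independent.
\end{lem}

The law of $R$ is invariant under left multiplication by orthogonal matrices. Hence, for any frame $O$, the law of $OR$ depends only on the span of $O$. Moreover, $\mathcal O_x$ acts transitively on the $d$-dimensional subspaces with a given value of $\psi=\norm{O^T\bar x}$. Let $P_\psi$ be the law of $Z=OR$ when the span of $O$ is uniform among these subspaces. If a random frame has an $\mathcal O_x$-invariant law, then $OR$ has conditional law $P_\psi$ given $\psi$.

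Let $\hat\mu$ be computed from $Z$ as in Step 5, and define the event
\begin{equation}
\mathcal E:\qquad\norm{\hat\mu+\omega\frac{Z^Tx}{\norm x^2}}\le2\Delta+\frac{4\omega\sqrt d}{\norm x}. \label{eq:event}
\end{equation}
Let $e(\psi)$ be the probability that $\mathcal E$ fails when $Z\sim P_\psi$.

\begin{lem}\label{lem:transfer}
For large $N$ and all $T\in[\sqrt{2\rho},1/2]$,
\[
\frac1T\int_{\sqrt{2\rho}}^Te(\psi)\,d\psi\le C\delta_0^{1/3}.
\]
\end{lem}

The lemmas are proved in the subsections below. We first derive the theorem.

Let $b_1=O_1^T\bar x$, $b_2=O_2^T\bar x$ and $\psi_1=\norm{b_1}$. We have $\E\norm{b_2}^2\le d/(N-d)\le2\rho$. If $\rho_0$ is small, then by Lemma~\ref{lem:edge} and Markov's inequality, with probability at least $0.9$,
\begin{equation}
\psi_1\ge\rho^{1/6}/10\ge10\sqrt{2\rho},\qquad\norm{b_2}\le\psi_1/100. \label{eq:good}
\end{equation}
Condition on $b_1,b_2$ satisfying \eqref{eq:good}. The matrix $O$ is a frame, and $b:=O^T\bar x=\zeta b_1+\sqrt{1-\zeta^2}\,b_2$. For $\zeta\in[1/8,1/4]$, the norm $\psi=\norm b$ lies in $[\psi_1/10,\psi_1/2]$, and
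\[
\frac{d\psi}{d\zeta}=\frac{\langle b,db/d\zeta\rangle}{\norm b}\ge\frac{(\zeta-0.011)\psi_1^2}{(\zeta+0.01)\psi_1}\ge\frac{\psi_1}2.
\]
Thus $\psi$ has density at most $16/\psi_1$.

The law of $Y$ is invariant under conjugation by $\mathcal O_x$. Therefore the law of $(O_1,O_2)$ is $\mathcal O_x$-invariant, and it remains so given $(b_1,b_2,\zeta)$. It follows that $Z$ has conditional law $P_\psi$. By Lemma~\ref{lem:transfer} with $T=\psi_1/2$, the conditional probability that $\mathcal E$ fails is at most $8C\delta_0^{1/3}$. Choose $\delta_0$ to make this at most $0.1$.

With probability $1-o(1)$, the smallest singular value of $R$ is at least $\sqrt N/2$. Suppose that this holds, together with \eqref{eq:good} and $\mathcal E$. Since $Z^Tx=\norm xR^Tb$, the vector $\hat b=-(\norm x/\omega)R^{-T}\hat\mu$ satisfies
\[
\lVert\hat b-b\rVert\le\frac2{\sqrt N}\left(\frac{2\Delta\norm x}\omega+4\sqrt d\right)\le\frac{5\Delta}\omega+8\sqrt\rho.
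\]
We have $\omega\ge\sqrt{\epsilon/(2n)}$ and $\psi\ge\rho^{1/6}/100$. By \eqref{eq:main}, the right side is at most $\psi/3$ if $c_0$ and $\rho_0$ are small. The output is $y=O\hat b/\lVert\hat b\rVert$, so
\[
\langle y,\bar x\rangle=\frac{\langle\hat b,b\rangle}{\lVert\hat b\rVert}\ge\frac{2\psi^2/3}{4\psi/3}=\frac\psi2\ge\frac{\rho^{1/6}}{200}.
\]
The total failure probability is at most $0.2+o(1)$. This proves Theorem~\ref{thm:main}.

\subsection{Proof of Lemma \ref{lem:edge}}
Let $\tau=\rho^{2/3}/4$. Let $\phi$ be $0$ on $(-\infty,2-2\tau]$, be $1$ on $[2-\tau,\infty)$, and be linear in between.

The semicircle law gives mass at most $\int_0^{2\tau}(\sqrt s/\pi)ds\le\rho/10$ to $[2-2\tau,2]$. With probability $1-o(1)$, the empirical spectral distribution of $W$ is within $N^{-1/2}$ of the semicircle law in Kolmogorov distance \cite{eyy}. By interlacing, $Y$ then has at most $d$ eigenvalues above $2-2\tau$. Hence
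\begin{equation}
\norm{O_1^T\bar x}^2\ge\bar x^T\phi(Y)\bar x. \label{eq:phi}
\end{equation}

Tridiagonalize $Y$, with $\bar x$ as the first basis vector \cite{de}. The resulting matrix $J$ has $\mathcal N(0,2/N)$ diagonal entries, with $\lambda\norm x^2/N$ added to the first one. Its $j$-th off-diagonal entry has law $\chi_{N-j}/\sqrt N$. The right side of \eqref{eq:phi} equals $\phi(J)_{11}$.

Let $J^0$ be the infinite tridiagonal matrix with diagonal $(\lambda,0,0,\ldots)$ and off-diagonal entries $1$. Let $k=\lceil N^{1/3}\rceil$, and let a subscript $k$ denote the upper left $k\times k$ block. By \eqref{eq:typical}, $\E\norm{J_k-J_k^0}_F^2\lesssim N^{-2/3}$. Thus, with probability $1-o(1)$, we have $\norm{J_k-J_k^0}_F\le N^{-1/4}$, and all four matrices have norm at most $4$.

By Jackson's theorem, some polynomial $P$ of degree $k$ is within $C/(\tau k)$ of $\phi$ on $[-4,4]$. Since the matrices are tridiagonal, $P(J)_{11}=P(J_k)_{11}$ and $P(J^0)_{11}=P(J_k^0)_{11}$. Moreover, a $(1/\tau)$-Lipschitz function of symmetric matrices is $(1/\tau)$-Lipschitz in Frobenius norm. Therefore
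\[
|\phi(J)_{11}-\phi(J^0)_{11}|\lesssim\frac{N^{-1/4}}\tau=o(\rho^{1/3}),
\]
in which the last step uses $\rho\ge N^{-1/10}$.

By the Schur complement formula, $((z-J^0)^{-1})_{11}=1/(z-\lambda-g(z))$, with $g(z)=(z-\sqrt{z^2-4})/2$. Taking imaginary parts, the spectral measure of the first basis vector has density
\[
\frac{\sqrt{4-z^2}}{2\pi(1+\lambda^2-\lambda z)},\qquad z\in(-2,2).
\]
For $z=2-s$ with $0\le s\le\tau$, we have $4-z^2\ge3s$ and $1+\lambda^2-\lambda z=(1-\lambda)^2+\lambda s\le\frac54\rho^{2/3}$. Hence
\[
\phi(J^0)_{11}\ge\int_0^\tau\frac{\sqrt{3s}}{2\pi\cdot\frac54\rho^{2/3}}\,ds\ge0.018\rho^{1/3}.
\]
Together with \eqref{eq:phi}, this proves the lemma.

\subsection{Proof of Lemma \ref{lem:basis}}
By the block Bartlett decomposition, $S\sim\mathcal W_d(N-1)$ can be written as
\[
S=UU^T,\qquad U=\begin{pmatrix}r&g^T\\0&S_1^{1/2}\end{pmatrix},
\]
in which $r\sim\chi_{N-d}$, $g\sim\mathcal N(0,I_{d-1})$ and $S_1\sim\mathcal W_{d-1}(N-1)$ are independent. The matrix $U^{-1}S^{1/2}$ is orthogonal, so $R$ has the same law as $UQ$. Now
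\[
[u,V]U=[ru,\ ug^T+VS_1^{1/2}].
\]
The space $u^\perp$ has dimension $N-1$. By the polar decomposition, the columns of $VS_1^{1/2}$ are independent standard Gaussian vectors in $u^\perp$. Adding $ug^T$ gives a standard Gaussian matrix, independent of $r$ and $Q$. This is the reason for using $N-1$ degrees of freedom in Step 4.

\subsection{Proof of Lemma \ref{lem:transfer}}
We compare two experiments. Let $L=\delta_0^{-1/3}$ and $\nu=N-d$.

\textbf{Experiment A.} Draw $t$ uniformly from $[0,T]$. Draw $u$ uniformly among unit vectors with $\langle u,\bar x\rangle=t$, and set $Z=[u,V]R$ as in Lemma~\ref{lem:basis}. The frame $[u,V]$ has an $\mathcal O_x$-invariant law, and its value of $\psi$ satisfies
\[
\psi^2=t^2+(1-t^2)B.
\]
Here $B$ is the squared length of the projection of a unit vector of $u^\perp$ onto the span of $V$. It is independent of $t$ and has mean $(d-1)/(N-1)\le\rho$, so $\Prob(B\le2\rho)\ge1/2$. For fixed $B\le2\rho$, the map $t\mapsto\psi$ is increasing and $1$-Lipschitz, and its range contains $[\sqrt{2\rho},T]$. Hence $\psi$ has density at least $1/(2T)$ on this interval, and
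\begin{equation}
\Prob_A(\mathcal E^c)\ge\frac1{2T}\int_{\sqrt{2\rho}}^Te(\psi)\,d\psi. \label{eq:A}
\end{equation}
By Lemma~\ref{lem:basis}, we may also generate $Z$ as $[z,G]Q$ with $z=ru$.

\textbf{Experiment B.} Draw $a$ uniformly from $[-1,2T\sqrt N]$, draw $\xi$ uniformly from $[\sqrt\nu-L-10,\sqrt\nu+L+10]$, and draw $g\sim\mathcal N(0,I_N)$. Set
\[
s=\frac\xi{\sqrt{a^2+N}},\qquad z=s(a\bar x+g),\qquad Z=[z,G]Q.
\]
Let $v^T$ be the first row of $Q$. Given $(a,\xi,Q)$, the rows of $Z$ are independent, and row $j$ has law $\mathcal N(x_j\beta,\Sigma)$ with
\[
\beta=\frac{sa}{\norm x}v,\qquad\Sigma=I+(s^2-1)vv^T.
\]
For large $N$ we have $0<s\le2$, so $\Sigma\preceq4I$ and $\omega\norm\beta\le2$.

Call a client Byzantine if it receives a row with $x_j>0$. By \eqref{eq:typical}, there are at most $\epsilon m$ such clients. All other clients receive i.i.d samples from $\mathcal N(-\omega\beta/2,\Sigma/4)$, which is a valid instance. Therefore $\norm{\hat\mu+\omega\beta}\le2\Delta$ with probability at least $1-\delta_0$. Moreover, $Z^Tx/\norm x^2-\beta\sim\mathcal N(0,\Sigma/\norm x^2)$ has norm at most $4\sqrt d/\norm x$ with probability at least $1-e^{-d/2}$. Hence
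\begin{equation}
\Prob_B(\mathcal E^c)\le2\delta_0. \label{eq:B}
\end{equation}

\textbf{Comparison.} In both experiments, $z$ has an $\mathcal O_x$-invariant law and is independent of $(G,Q)$. The conditional probability of $\mathcal E^c$ given $(t,r)=(\langle z,\bar x\rangle/\norm z,\norm z)$ is thus the same in both. We compare the densities of $(t,r)$ on the box
\[
\mathcal R=[0,T]\times[\sqrt\nu-L,\sqrt\nu+L].
\]
In Experiment A, the density is at most $1/T$, because a $\chi$ density is at most $1$. Also $\E(r-\sqrt\nu)^2\le2$, so $\Prob_A(\mathcal R^c)\le2/L^2$.

In Experiment B, write $g=g_1\bar x+g_\perp$ with $g_\perp\perp\bar x$. With probability at least $1/3$, we have $|g_1|\le1$ and $|\norm{g_\perp}-\sqrt N|\le3$. Fix such a $g$. Then
\[
t=\frac{a+g_1}{\sqrt{(a+g_1)^2+\norm{g_\perp}^2}}
\]
is increasing in $a$, with derivative at most $1/\norm{g_\perp}$. Its range contains $[0,T]$, since $T\le1/2$ and $T\sqrt N\ge\sqrt{2d}$ is large. So $t$ has density at least $1/(3T)$ on $[0,T]$. Given $a$ as well, we have $r=\kappa\xi$, in which
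\[
\kappa=\frac{\norm{a\bar x+g}}{\sqrt{a^2+N}},\qquad|\kappa-1|\le\frac4{\sqrt N}.
\]
Thus $|r-\xi|\le8$, and $r$ has conditional density at least $c/L$ on $[\sqrt\nu-L,\sqrt\nu+L]$. Altogether, the density of $(t,r)$ in Experiment B is at least $c/(TL)$ on $\mathcal R$. With \eqref{eq:B},
\[
\Prob_A(\mathcal E^c)\le\frac2{L^2}+CL\,\Prob_B(\mathcal E^c)\lesssim\delta_0^{1/3}.
\]
The lemma follows from \eqref{eq:A}.

\section{Proof of Theorem \ref{thm:lowdeg}}
\textbf{Construction.} Draw $v$ uniformly from the unit sphere of $\R^d$. The components of all samples orthogonal to $v$ are independent standard Gaussians. It remains to specify the vector $y\in\R^n$ of components along $v$ of one client. These vectors are independent across clients.

Let $\mathbf e=(1,\ldots,1)/\sqrt n$ and $\kappa=\epsilon/2$. Each client draws a triple $(a,r,t)$, and then
\[
y\sim\mathcal N\big(a\mathbf e,\ I+r\,\mathbf e\mathbf e^T+t(I-\mathbf e\mathbf e^T)\big).
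\]
With probability $1-\kappa$, the client is benign and $(a,r,t)=(\alpha\sqrt\kappa,-1/2,-1/2)$, for a small constant $\alpha>0$. Its samples are then i.i.d $\mathcal N(\alpha\sqrt{\kappa/n}\,v,I-vv^T/2)$. With probability $\kappa$, it is Byzantine and $(a,r,t)=(A/\sqrt\kappa,0,B/\kappa)$. The random variables $A\in\{\pm1/4,\pm1\}$ and $B\in[0,1]$ are chosen to satisfy
\begin{gather*}
\E A=-(1-\kappa)\alpha,\qquad\E A^2=(1-\kappa)(\tfrac12-\alpha^2\kappa),\qquad\E A^3=(1-\kappa)(\tfrac32\alpha\kappa-\alpha^3\kappa^2),\\
\E B=\tfrac12(1-\kappa),\qquad\E AB=\tfrac12(1-\kappa)\alpha\kappa.
\end{gather*}

Such variables exist. For $\alpha=0$, take $A$ symmetric and $B$ constant. Since $(1-\kappa)/2\in[3/8,1/2]$, the four probabilities of $A$ are bounded away from $0$. They solve a fixed Vandermonde system, so they stay positive for small $\alpha$. Then take $B=\beta_0+\beta_1A$, with $\beta_0,\beta_1$ determined by the last two equations. As $\operatorname{Var}A$ is bounded away from $0$, we get $B=(1-\kappa)/2+O(\alpha)\in[0,1]$.

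\textbf{Hermite coefficients.} These choices give
\[
\E a=\E t=\E(a^2+r)=\E(at)=\E(a^3+3ar)=0.
\]
For $z=z_0\mathbf e+z_\perp$ with $z_\perp\perp\mathbf e$, the Hermite generating function of $y$ is
\[
\E e^{\langle z,y\rangle-\norm z^2/2}=\E\exp\big(az_0+rz_0^2/2+t\norm{z_\perp}^2/2\big).
\]
Its terms of degree $1$, $2$ and $3$ therefore vanish. Let $c_k=\sum_{|\beta|=k}(\E h_\beta(y))^2$, in which $h_\beta$ are the orthonormal Hermite polynomials on $\R^n$. Then $c_0=1$ and $c_1=c_2=c_3=0$.

For a fixed triple, the series $\sum_kc_ku^k$ is the second moment, under $\mathcal N(0,I)$, of the likelihood ratio of the Gaussian with triple $(a\sqrt u,ru,tu)$. It equals
\[
(1-t^2u^2)^{-(n-1)/2}(1-r^2u^2)^{-1/2}\exp\left(\frac{a^2u}{1-ru}\right).
\]
We have $a^2,|r|,|t|\le1/\kappa$ and $r\le0$. At $u_0=\kappa/(2\sqrt n)$, this expression is at most $(1-1/(4n))^{-n/2}e^{1/2}\le2$. By convexity, $\sum_kc_ku_0^k\le2$ also holds for the mixture. With $u_1=u_0m^{-1/4}$, we get $\sum_kc_ku_1^k\le1+1/m$. Hence the coefficient $C_j$ of $u^j$ in $(\sum_kc_ku^k)^m$ is at most $e\,u_1^{-j}$.

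\textbf{The bound.} Expand $h$ in the Hermite basis of $\mathbb Q$. For two directions $v,v'$, the vectors of degree $k$ Hermite expectations of one client have inner product $c_k\langle v,v'\rangle^k$. Let $v,v'$ be independent and uniform, so that $|\E\langle v,v'\rangle^j|\le(j/d)^{j/2}$. Then
\[
\sup_{\deg h\le D}\frac{(\E_{\mathbb P}h-\E_{\mathbb Q}h)^2}{\operatorname{Var}_{\mathbb Q}h}
=\sum_{j=1}^DC_j\,\E\langle v,v'\rangle^j
\le e\sum_{j\ge1}\left(\frac{16Dn\sqrt m}{\epsilon^2d}\right)^{j/2}=o(1).
\]

\section{Proof of Theorem \ref{thm:upper}}
Let $\Sigma\preceq I$ be the covariance of a benign gradient. Let $y_{ia}$ and $S_i^*$ be the values that client $i$ would compute if it were benign. Define
\[
\Gamma=\sos\Big(\frac1m\sum_i\big(v^T(S_i^*-\Sigma)v\big)^2\Big).
\]
\begin{lem}\label{lem:sos}
Under the conditions of Theorem~\ref{thm:upper}, $\E\Gamma\lesssim\epsilon$.
\end{lem}
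The proof is in Section~\ref{sec:sos}. By this lemma and standard covariance concentration, with probability at least $0.95$, both $\Gamma$ and $\norm{\frac1m\sum_iS_i^*-\Sigma}$ are $O(\epsilon)$.

Suppose that $\norm{S-\Sigma}=r$ before an update \eqref{eq:update}. The indicator of the benign clients is feasible, so the minimum is at most $2\Gamma+2r^2$. Fix a unit vector $v$. By the Cauchy--Schwarz inequality, Byzantine clients change $v^TSv$ by at most $\sqrt{\epsilon(2\Gamma+2r^2)}$.

Now let $b_i=a_i$ for benign clients and $b_i=0$ otherwise. Then $\frac1m\sum_i(1-b_i)\le2\epsilon$, and Cauchy--Schwarz gives
\[
\Big|\frac1m\sum_ib_i\,v^T(S_i^*-S)v-v^T(\Sigma-S)v\Big|\le C\epsilon+\sqrt{2\epsilon\Gamma}+2\epsilon r.
\]
For small $\epsilon$, the new error is thus at most $r/2+C\epsilon$. The initial error is at most $1$, so the final error is $O(\epsilon)$.

Call a set of points $(\epsilon,\eta)$-stable about $\theta$ if every subset containing at least a $1-\epsilon$ fraction of them has mean within $\eta$ of $\theta$, and second moment matrix about $\theta$ within $\eta^2/\epsilon$ of $I$. We use two facts from \cite[Chapters 2 and 3]{dk}. First, with probability $0.95$, a set of at least $d/\epsilon^2$ i.i.d sub-Gaussian points with identity covariance is $(C\epsilon,\eta)$-stable about their expectation, with $\eta\lesssim\epsilon\sqrt{\ln(1/\epsilon)}$. Second, given any $\epsilon$-corruption of a $(C\epsilon,\eta)$-stable set, the filter finds $\theta$ within $O(\eta)$ in polynomial time.

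The first fact applies to the uncorrupted points $(I+\Sigma)^{-1/2}(\sqrt nX_i+g_i)$. The server uses their images under $M=(I+S)^{-1/2}(I+\Sigma)^{1/2}$. Since $\norm{MM^T-I}\lesssim\epsilon$, this changes $\eta$ by at most a constant factor. The second fact then proves the theorem.

\subsection{Proof of Lemma \ref{lem:sos}}\label{sec:sos}
Let $B_{ia}=y_{ia}y_{ia}^T-\Sigma$ and $\ell=\ln(2d)$. Expand each square into the terms $k^{-2}(v^TB_{ia}v)(v^TB_{ib}v)$. We use the bound $\sos(\langle v\otimes v,H(v\otimes v)\rangle)\le\norm H$, and two inequalities from \cite{tropp} for independent symmetric $d^2\times d^2$ matrices $H_i$:
\begin{align}
\E\Big\lVert\sum_iH_i\Big\rVert&\lesssim\Big(\ell\,\Big\lVert\sum_i\E H_i^2\Big\rVert\Big)^{1/2}+\ell\big(\E\max_i\norm{H_i}^2\big)^{1/2}&&\text{if }\E H_i=0,\label{eq:t1}\\
\E\Big\lVert\sum_iH_i\Big\rVert&\lesssim\Big\lVert\sum_i\E H_i\Big\rVert+\ell\,\E\max_i\norm{H_i}&&\text{if }H_i\succeq0.\label{eq:t2}
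\end{align}

\textbf{Terms with $a\ne b$.} For $A\subseteq\{1,\ldots,k\}$, let $B_{iA}=\sum_{a\in A}B_{ia}$. Averaging over a uniformly random $A$ gives $\sum_{a\ne b}B_{ia}\otimes B_{ib}=4\E_A[B_{iA}\otimes B_{iA^c}]$. For fixed $A$, the two factors are independent and centered. Sub-Gaussianity gives $\E B_{iA}^2\preceq Ckd\,I$, and since $m\le e^d$, it also gives $(\E\max_i\norm{B_{iA}}^4)^{1/4}\lesssim\sqrt{kd}+d$. By \eqref{eq:t1}, the contribution of these terms to $\E\Gamma$ is at most a constant times
\[
\frac dk\sqrt{\frac\ell m}+\frac{\ell(kd+d^2)}{mk^2}\lesssim\epsilon.
\]

\textbf{Terms with $a=b$.} We have $\tilde\E(v^TB_{ia}v)^2\le2\tilde\E\langle y_{ia},v\rangle^4+2$. These terms therefore contribute at most $(2+2\Phi(y)^4)/k$, in which
\[
\Phi(y)=\sos\Big(\frac1{mk}\sum_{i,a}\langle y_{ia},v\rangle^4\Big)^{1/4}.
\]
As shown in \cite{dhpt}, $\Phi$ is a supremum of linear functions of the sub-Gaussian vector $y=(y_{ia})$, so Talagrand's comparison theorem gives $\E\Phi(y)^4\lesssim\E\Phi(g)^4$ for a standard Gaussian $g$. Furthermore,
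\[
\tilde\E\langle g_{ia},v\rangle^4\le2\tilde\E\langle g_{ia}g_{ia}^T-I,vv^T\rangle^2+2.
\]
As a vector in $\R^{d^2}$, $g_{ia}g_{ia}^T-I$ has second moment matrix at most $2I$. Since $mk\le e^d$, the largest of their squared norms has expectation $O(d^2)$. By \eqref{eq:t2}, $\E\Phi(g)^4\lesssim1+\ell d^2/(mk)$. The contribution is thus $O(1/k+\ell d^2/(mk^2))=O(\epsilon)$, which completes the proof.

\end{document}
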